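# Sampled Bounded Search: planning with the optimal search exponent on every stochastic tree

Claude

*Autonomous unpublished manuscript*

## Abstract

A planner with upper and lower bounds on the value function can often guarantee good performance after examining a small part of an MDP. We determine how small this part can be, at the exponential scale, for tree-structured problems with horizon $T$ and bounded branching. We introduce Sampled Bounded Search and compare it with every randomized planner that has the same bounds and is usually correct, including planners designed for the instance at hand. If any such planner proves a lower bound with $Q$ expansions, ours proves it to any fixed accuracy with $Qe^{o(T)}$ expansions. Under a version of Dechter and Pearl's nonpathology condition, it also closes the gap between the bounds, up to a loss that we show is unavoidable. This gives stochastic planning a counterpart of the optimal efficiency of A*. We also show that no planner has this property when paths can merge.

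## 1. Introduction

We study the cost of planning from a fixed start state in a Markov decision process. Heuristic search methods such as RTDP (Barto et al., 1995), LAO* (Hansen & Zilberstein, 2001) and LRTDP (Bonet & Geffner, 2003) use a lower bound on the value function to avoid irrelevant states. McMahan, Likhachev and Gordon (2005) observed that *dense noise* undermines this approach: if an action is occasionally replaced by a random one, every policy can reach every state. Their Bounded RTDP (BRTDP) adds an upper bound, which lets it ignore unlikely states and still guarantee performance. This raises a basic question. Given the two bounds, how many states must a planner examine, and can one planner achieve that number on every problem?

For deterministic problems, A* gives the answer. With a monotone heuristic, and apart from ties, it expands only states that every correct and equally informed algorithm must expand (Dechter & Pearl, 1985). Stochastic problems are harder, because a planner that accepts a small chance of error can sample outcomes instead of listing them. Under dense noise this can save an exponential factor over every planner that is always right, including BRTDP. A rival designed for one instance is stronger still, since it only has to spot-check that its input is the expected one.

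We show that a single planner, Sampled Bounded Search (SBS), matches all these rivals up to a factor $e^{o(T)}$ on every tree-structured instance. The rival has the same heuristic bounds as SBS. Whenever the best rival needs exponentially many expansions $Q$, SBS needs $Q^{1+o(1)}$. We also identify the quantity that sets this cost. It is the least weight of a subtree that proves the bound, where each trajectory is weighted by its probability under the policy being ruled out.

The closest work concerns lookahead trees. Sparse sampling (Kearns et al., 2002) has cost exponential in the horizon and independent of the number of states. Optimistic planning (Buşoniu & Munos, 2012), StOP (Szörényi et al., 2014), TrailBlazer (Grill et al., 2016) and MDP-GapE (Jonsson et al., 2020) have instance-dependent upper bounds in terms of near-optimal nodes or action gaps.[^1] These bounds do not compare the planner with the best one for the instance. Cores (Křetínský & Meggendorfer, 2020) formalize the sets of likely states that BRTDP-style methods explore, but count every member in full. A recent preprint (arXiv:2612.32437) studies conditions under which noise makes planning cheaper. Our benchmark is the planning analog of randomized certificate complexity (Aaronson, 2008), which underlies instance optimality for decision trees (Grossman et al., 2020). We know of no earlier planner that attains its exponent.

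Section 2 converts any successful rival into a subtree of small weight. Section 3 evaluates a given subtree at a cost close to its weight, although it may contain exponentially more nodes. Sections 4 and 5 find such a subtree without listing it. Section 6 examines the assumptions.

[^1]: Except for optimistic planning, these methods need only a simulator. We follow BRTDP and read transition probabilities. One expansion can answer a simulator call, so our comparison includes these methods.

## 2. Basic Results

An *instance* is a finite stochastic shortest path problem with start $\mathsf s$, goal $\mathsf g$, costs $c(x,a)\ge0$, transition probabilities $P^a_{xy}$ and optimal values $v^\star$. Every trajectory reaches $\mathsf g$ within $T$ steps. Each state has at most $b$ successors, counting all actions together. The instance is *tree-structured*: each non-goal state is reached by exactly one sequence of states. Different actions at a state may share successors.

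The instance comes with bounds $0\le v_\ell\le v^\star\le v_u\le v_\ell+Z$ that vanish at $\mathsf g$. As in McMahan et al. (2005), the lower bound is *monotone*,
$$v_\ell(x)\le c(x,a)+\sum_yP^a_{xy}v_\ell(y)\quad\text{for all }x,a,$$
and the upper bound is *achievable*: from any $x$, the agent can switch to a fallback policy of cost at most $v_u(x)$.

A planner knows $b,T,Z$ and the bounds at $\mathsf s$. It may *expand* any state it has seen. This reveals the state's actions, costs and transition probabilities, and the bounds at its successors. We count expansions and place no limit on other computation. A randomized planner is *sound* if, on every instance, it returns an interval that contains $v^\star(\mathsf s)$ with probability at least $9/10$.

For $\kappa\in(0,1]$, call an instance *$\kappa$-nonpathological* if
$$v^\star(x)-v_\ell(x)\ge\kappa\,\big(v_u(x)-v_\ell(x)\big)$$
at all states reachable under some optimal policy. This quantifies Dechter and Pearl's condition that the heuristic be inexact along some optimal path.

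**Theorem 1** *Fix $b\ge2$ and $\varepsilon,\gamma\in(0,1)$, and let $T$ be sufficiently large. Given any instance and any $Q\ge1$, SBS returns an interval $[\mathrm{lo},\mathrm{hi}]$ and a policy. It makes at most $e^{\gamma T}Q$ expansions in expectation, including those needed to execute the policy once. With probability at least $1-2^{-T}$, all of the following hold.*

*(a) $\mathrm{lo}\le v^\star(\mathsf s)\le\mathrm{hi}$, and the policy has expected cost at most $\mathrm{hi}$.*

*(b) Suppose some sound planner, run on this instance, makes at most $Q$ expansions in expectation and has lower endpoint at least $\theta$ with probability at least $1/2$. Then $\mathrm{lo}\ge\theta-\varepsilon Z$.*

*(c) Suppose the instance is $\kappa$-nonpathological, and some sound planner, run on it, makes at most $Q$ expansions in expectation and returns an interval of width at most $\alpha$ with probability at least $2/3$. Then $\mathrm{hi}-\mathrm{lo}\le(\alpha+\varepsilon Z)/\kappa$.*

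SBS is not told $\theta$, $\alpha$ or $\kappa$. Doubling $Q$ makes it an anytime algorithm. Letting $\gamma$ decrease slowly with $T$ gives the overhead $e^{o(T)}$.

We first normalize. Replace $c(x,a)$ by $\big(c(x,a)+\sum_yP^a_{xy}v_\ell(y)-v_\ell(x)\big)/Z$, which is nonnegative by monotonicity. Every value function $v$ becomes $(v-v_\ell)/Z$. So we may assume $v_\ell=0$ and $0\le v^\star\le v_u\le1$.

Next we cut time into $B$ blocks of $k$ steps. Set
$$k=\lceil(\ln T)^{1/3}\rceil,\qquad B=\lceil T/k\rceil,\qquad H=\lceil k\log_2b\rceil,\qquad d=(H+1)b^k.$$
Replace each arrival at $\mathsf g$ by a private chain of zero-cost dummy states, so that all trajectories have length $kB$. A *plan* at the start of a block is a deterministic policy for that block. If the plan ends at state $y$ with probability $p_y>0$, it gives $y$ the *label*
$$h=\min\{H,\lfloor\log_2(1/p_y)\rfloor\}.$$

The *weighted tree* has root $\mathsf s$ and depth $B$. The children of a node are all pairs $(y,h)$, where $y$ is a state $k$ steps below the node's state and $0\le h\le H$. Such a child has edge weight $\omega=2^{-h}$. The weight $W(z)$ of a node is the product of the edge weights on its path from the root, and the weight of a set is the sum over its members. A node has at most $d$ children, and $1/d\le\omega\le1$.

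We regard a plan as a pair $(c,p)$, consisting of its expected cost and its distribution over labeled children. By the choice of labels,
$$p(y)\le\omega(y)\ \text{ for every child }y,\qquad\sum_{y:\,p(y)>0}\omega(y)\le3.\tag{1}$$
In particular, every policy reaches a node $z$ with probability at most $W(z)$. Reading all plans at a node takes at most $b^k$ expansions.

A *region* is a set $R$ of non-leaf nodes that is closed under taking ancestors. Outside $R$, put $L_R=0$ and $U_R=v_u$. Inside $R$, put
$$L_R(z)=\min_{(c,p)}\,(c+p\cdot L_R),\qquad U_R(z)=\min\Big\{v_u(z),\ \min_{(c,p)}\,(c+p\cdot U_R)\Big\}.$$
Induction gives $0\le L_R\le v^\star\le U_R\le1$.

The next result adapts Dechter and Pearl's argument of hiding a shortcut where the rival does not look.

**Theorem 2** *Under the hypothesis of Theorem 1(b), there is a region $R^\star$ with $L_{R^\star}(\mathsf s)\ge\theta$ and*
$$W(R^\star)\le w_0:=4Q\,\big(3(H+1)\big)^B=Qe^{o(T)}.$$

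**Proof:** Let $e(z)$ be the probability that the rival expands the state of node $z$. This is zero for dummy states. Let $R^\star$ be the largest region all of whose nodes satisfy $W(z)\le4\cdot3^Be(z)$. Each state belongs to at most $(H+1)^B$ nodes, and the expansion probabilities of the states sum to at most $Q$. This gives the weight bound.

Follow plans attaining $L_{R^\star}$, and let $F$ be the set of nodes where this policy can first leave $R^\star$. By (1) and induction on height, $W(F)\le3^B$. Each $z\in F$ has $e(z)\le W(z)/(4\cdot3^B)$. So the rival expands a state of $F$ with probability at most $1/4$.

Now redirect every action at every non-dummy state $x$ of $F$ to the goal, at original cost $v_\ell(x)$, which is normalized cost zero. The result is a valid instance with the same bounds, and its optimal value is at most $L_{R^\star}(\mathsf s)$. The rival behaves identically on the two instances until it expands a changed state. On the new instance, its lower endpoint is therefore at least $\theta$ with probability at least $1/4$. Soundness forces $\theta\le L_{R^\star}(\mathsf s)$. □

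## 3. Efficient Sampled Bounds

We would like to evaluate a region by visiting each child $y$ with probability about $\omega(y)$. There are too many plans for such a sample to evaluate them all accurately, and minimizing over their estimates would select the errors.

Instead we refine estimates in rounds. In round $n$, a node sees the earlier estimates of *all* its children, but the current estimates of only a sample. Sampling differences from a baseline is familiar from multilevel Monte Carlo (Giles, 2008) and variance-reduced value iteration (Sidford et al., 2018). Using only earlier estimates would delay information by one round per level, and so would take $B$ rounds and visit everything. We show that an arbitrarily small fraction of $B$ rounds is enough.

We need a slightly more general setting. A *tagged problem* on a region $E$ has at most $T^2$ tags. For each $z\in E$ and tag $j$ it specifies:

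- a set $O$ of outcomes, consisting of a terminal outcome $\bot$ and pairs $(y,i)$, where $y\in E$ is a child of $z$, $i$ is a tag, and each child occurs in at most $\ln T$ pairs;
- a nonempty compact set of options $(c,p)$, where $c\ge0$ and $p$ is a distribution on $O$ with $p(y,i)\le\omega(y)$.

Its values are $V(\bot)=0$ and $V(z,j)=\min(c+p\cdot V)$. We require $V\le2$. Put $\zeta=T^{-2}$.

**Theorem 3** *Fix $\gamma'>0$ and let $T$ be sufficiently large. There is an algorithm that, given a tagged problem on $E$ and a node $x\in E$, estimates $V(x,j)$ within $\zeta$ for all $j$, with probability at least $1-e^{-T^2}$. It reads options only at nodes of $\mathcal V(x)\cap E$. Here $\mathcal V(x)$ is a random subtree rooted at $x$, determined by the algorithm's coins without reference to $E$ or the options, and*
$$\Pr[z\in\mathcal V(x)]\le e^{\gamma'T}\,W(z)/W(x).$$

By halving the costs, we may assume $V\le1$ and aim for error $\zeta/2$. Fix $\sigma\in(0,1)$ with $3\sigma\ln b\le\gamma'$, and set
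$$N=2\lceil\sigma B\rceil,\quad\tau=\sigma/120,\quad\xi=T^{-4},\quad m=(\ln T)^3,\quad\eta=d^{-2},\quad C=\lceil4\tau^{-2}\ln d\rceil.$$
For large $T$ we have $|O|\le d^2$.

### 3.1. One Backup

We define estimates $1=V_0\ge V_1\ge\dots\ge V_N\ge0$ at every pair $(z,j)$. At $\bot$ all estimates are zero. For each node and round, a sample includes each child $y$ independently with probability $\min\{1,m\omega(y)\}$. All tags share this sample.

Fix $(z,j)$. Let $f_n\in[0,1]^O$ be the round-$n$ estimates of its outcomes, and let $\delta_n=f_{n-1}-f_n\ge0$. The *level sets* of round $n$ are the sets $\{\delta_n>t\}$ for $t\ge0$. There are at most $|O|+1$ of them.

Let $\mathcal P$ be the set of distributions of mixtures of options, and let $c(p)$ be the least cost of a mixture with distribution $p$. For each multiple $\beta$ of $\xi$ in $[0,2]$, the following compact convex sets are the *tests* available in round $n$:
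$$\mathcal K_i(\beta)=\{p\in\mathcal P:c(p)+p\cdot f_{i-1}\le\beta\}\quad\text{for }1\le i\le n,$$
$$\{p\in\mathcal P:p(A)\ge\beta\}\quad\text{for each level set $A$ of an earlier round}.$$

A *candidate* in round $n$ is a triple $(p,q,\nu)$ of one of two kinds.

1. The distribution $p$ maximizes entropy over a nonempty intersection of at most $2C+1$ tests, $q=p$, and $\nu=1$.
2. For a nonempty $\mathcal K_n(\beta)$, fix for each $o\in O$ a member $p^o$ that maximizes the probability of $o$. Then $p$ is the average of the $p^o$, $q(o)=p^o(o)$, and $\nu=\eta$.

Both kinds satisfy $\nu q\le p$ and $q(y,i)\le\omega(y)$. There are $T^{O(k)}$ candidates, and they depend only on the options and on $f_0,\dots,f_{n-1}$.

For a level set $A$ of round $n$, let $\hat q(A)$ be the sum, over outcomes $o\in A$ whose child was sampled, of $q(o)$ divided by that child's sampling probability. Put $\underline q(A)=(\hat q(A)-\tau)_+/(1+\tau)$. The candidate's *score* is
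$$c(p)+p\cdot f_{n-1}-\nu\int_0^1\underline q(\{\delta_n>t\})\,dt.\tag{2}$$
This uses $f_n$ only at sampled children. We define $V_n(z,j)$ to be the least score, clipped to $[0,V_{n-1}(z,j)]$.

```
Refine(z, n):            // computes V_1(z,·), ..., V_n(z,·)
  if n = 0 or z is not in E then return
  for each child y do Refine(y, n−1)
  for each child y in the round-n sample of z do Refine(y, n)
  for i = 1, ..., n and each tag j do
    compute V_i(z,j) from the scores (2)
```

*Algorithm 1: Sampled backups. Each sample is drawn once and then reused.*

Call the backups at $(z,j)$ *accurate* if $|\hat q(A)-q(A)|\le\tau(q(A)+1)$ for every round, candidate and level set. The sample at $z$ is independent of its children's estimates. Each child's contribution to $\hat q(A)$ is either deterministic or lies in $[0,(\ln T)/m]$. By Bernstein's inequality, each of these conditions fails with probability at most
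$$2\exp\big(-\tau^2(\ln T)^2/3\big).\tag{3}$$

**Lemma 4** *Suppose the backups at $(z,j)$ are accurate. Let $p^\star$ minimize $c(p)+p\cdot V$ over $\mathcal P$, and write $e_n=V_n-V$.*

*(i) Every score in round $n$ is at least $\min_p(c(p)+p\cdot f_n)$.*

*(ii) There are at most $C$ rounds, called surprises, and functions $\chi_n:O\to[0,1]$ with $p^\star\cdot\chi_n=5\tau$, such that for all $1\le n\le N$,*
$$e_n(z,j)\le\xi+\sum_op^\star(o)\big[g_n(o)\,e_n(o)+(1-g_n(o))\,e_{n-1}(o)\big].\tag{4}$$
*Here $g_n=\eta(1-\chi_n)$ if $n$ is a surprise, and $g_n=1-\chi_n$ otherwise.*

**Proof:** Accuracy implies
$$\min\{q(A),1\}-4\tau\le\underline q(A)\le q(A).$$
So the term subtracted in (2) is at most $\nu q\cdot\delta_n\le p\cdot\delta_n$. This proves (i).

For (ii), let $\beta_n$ be $c(p^\star)+p^\star\cdot f_{n-1}$ rounded up to a multiple of $\xi$. It is at most 2. We go through the rounds, keeping a record of tests that is initially empty. Let $p_n$ maximize entropy over the intersection of $\mathcal K_n(\beta_n)$ with the recorded tests. Call $n$ a surprise if some level set $A$ of round $n$ has $p_n(A)<p^\star(A)-\tau$. In that case record $\mathcal K_n(\beta_n)$ and the test $p(A)\ge\beta$, where $\beta$ is $p^\star(A)$ rounded down to a multiple of $\xi$.

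Every recorded test contains $p^\star$. After a surprise in round $n$, any $p$ passing the recorded tests is feasible for the problem that defined $p_n$, and $\|p-p_n\|_1\ge2(\tau-\xi)\ge\tau$. Entropy is 1-strongly concave in the $\ell_1$ norm, so the entropy of $p$ is at least $\tau^2/2$ below that of $p_n$. Since entropy lies in $[0,2\ln d]$, there are at most $C$ surprises. Hence every $p_n$ gives a candidate of the first kind.[^2]

If $n$ is not a surprise, use that candidate. If it is, use the candidate of the second kind for $\mathcal K_n(\beta_n)$, which has $q\ge p^\star$. In both cases $p\in\mathcal K_n(\beta_n)$, and $\underline q(A)\ge(p^\star(A)-5\tau)_+$ on all level sets.

Let $\chi_n$ select the $5\tau$ units of $p^\star$-mass with the largest values of $\delta_n$, splitting an outcome if necessary. Then
$$\int_0^1\big(p^\star(\delta_n>t)-5\tau\big)_+dt=\sum_op^\star(o)(1-\chi_n(o))\,\delta_n(o).$$
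The score is therefore at most
$$\xi+c(p^\star)+\sum_op^\star(o)\big[g_n(o)f_n(o)+(1-g_n(o))f_{n-1}(o)\big].$$
This bound is nonnegative, so it survives clipping. Subtracting $V(z,j)=c(p^\star)+p^\star\cdot V$ gives (4). □

[^2]: Listing a learner's possible mistake histories follows Ben-David et al. (2009). The entropy argument is the one used for totally corrective boosting (Warmuth et al., 2006).

### 3.2. Delays Are Rare

We can read (4) as the motion of a particle that descends the tree and is sometimes delayed by one round. At a surprise it is almost certainly delayed, and the surprises could occur just where the particle is most likely to be. However, each surprise leaves a fraction $\eta$ of the probability behind. The next lemma shows that $C$ surprises per level cannot keep collecting it. The position $X_t$ counts the delays so far.

**Lemma 5** *Let $(S_t,M_t)_{t=1}^B$ be random sets of nonnegative integers with $|S_t|\le C$ and $\Pr[i\in M_t\mid M_1,\dots,M_{t-1}]\le5\tau$ for all $i$ and $t$. Given these sets, a particle starts at $X_0=0$. At step $t$ it advances by one with probability $1$ if its position is in $M_t$, and with probability $1-\eta$ if its position is in $S_t\setminus M_t$. Otherwise it stays. Then, with $I=N/2$,*
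$$\Pr[X_B\ge N]\le2^{-I}+\exp\big(-\tfrac12I\eta^{2C/\sigma}\big).$$

**Proof:** Place $I$ gates at positions $a_i(0)=i-1$ for $1\le i\le I$, and move them by
$$a_i(t)=\max\big\{a_i(t-1)+\mathbf 1[a_i(t-1)\in M_t],\ \ a_{i-1}(t)+1\big\},$$
omitting the second term when $i=1$. The gates stay in strict order, and each moves by at most one per step.

*The gates rarely move far.* Let $D_i(t)=a_i(t)-a_i(0)$. Suppose $D_i(t)\ge r\ge1$. Take the first time $t'$ at which some gate $i'\le i$ has displacement $r$, and take the least such $i'$. This gate was not pushed by its predecessor. So $D_{i'}(t'-1)=r-1$ and $i'+r-2\in M_{t'}$.

Repeating this argument shows that $D_I(B)\ge I$ requires times $t_1<\dots<t_I$ and positions $0\le z_1<\dots<z_I<2I$ with $z_r\in M_{t_r}$ for every $r$. The probability of this is at most
$$\binom BI\binom{2I}I(5\tau)^I\le(20e\tau/\sigma)^I\le2^{-I}.$$
Otherwise $a_I(B)<N$.

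*The particle rarely passes all the gates.* Condition on all the sets. Let $u_i(t)=\Pr[X_t>a_i(t)]$ and $\bar u_i=\max_tu_i(t)$, with $\bar u_0=1$. Initially $u_i(0)=0$.

If gate $i$ advances, $u_i$ cannot increase. If it stays, its position is not in $M_t$, so $u_i$ can increase only if its position is in $S_t$. Call this a hit. Since gate $i-1$ is strictly behind gate $i$, a hit gives
$$u_i(t)\le\eta\,u_i(t-1)+(1-\eta)\,\bar u_{i-1}.$$
If gate $i$ is hit $n_i$ times, it follows that $\bar u_i\le(1-\eta^{n_i})\bar u_{i-1}$.

The gates occupy distinct positions, so $\sum_in_i\le CB\le CI/\sigma$. At least half of them therefore have $n_i\le2C/\sigma$, and $\bar u_I\le\exp(-\frac12I\eta^{2C/\sigma})$. When $a_I(B)<N$, the conditional probability that $X_B\ge N$ is at most $\bar u_I$. □

With our parameters, $\eta^{2C/\sigma}=e^{-O(k^2)}=T^{-o(1)}$ and $I=T^{1-o(1)}$. So the bound is $\exp(-T^{1-o(1)})$.

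### 3.3. Proof of Theorem 3

Call a node a *checkpoint* if its depth below $x$ is a multiple of $\lceil\ln T\rceil$. At each checkpoint we make $T^{10}$ independent copies of its computation, including everything below it, and pass up the average of their estimates. Averaging preserves $1=V_0\ge\dots\ge V_N\ge0$. We run $\mathrm{Refine}(x,N)$ with this change and return $V_N(x,\cdot)$.

*Failures.* A *segment* is one copy of a checkpoint together with its descendants above the next checkpoints. It is *faulty* if any of its backups is inaccurate. A segment involves $\exp(O(k\ln T))$ accuracy conditions, so by (3) it is faulty with probability at most $\xi$. By Hoeffding's inequality, the probability that more than a $2\xi$ fraction of a checkpoint's copies are faulty is at most $e^{-2T^2}$. There are $e^{O(T)}$ checkpoints, counting copies. So with probability at least $1-e^{-T^2}$ this happens nowhere. Fix such a choice of all the samples.

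*Underestimates.* By Lemma 4(i), a segment that is not faulty does not increase the largest underestimate. Each averaging increases it by at most $2\xi$. Hence $V_N\ge V-2B\xi$ at $x$.

*Overestimates.* Descend from $(x,j)$ at random. At each checkpoint choose a uniform copy, and at each node draw an outcome $o$ from its $p^\star$. Stop at $\bot$ or on entering a faulty segment.

At step $t$, let $S_t$ consist of the numbers $N-n$ for which $n$ is a surprise at the current node and tag. Put each $N-n$ into $M_t$ with probability $\chi_n(o)$. After the descent stops, let both sets be empty. Since $p^\star\cdot\chi_n=5\tau$, these sets satisfy the hypothesis of Lemma 5.

Inequality (4) says that the error in round $N-X_t$ is at most $\xi$ plus the expected error after the next step, as long as $X_t<N$. The error is zero at $\bot$ and never exceeds one. A faulty segment is entered with probability at most $2B\xi$. Therefore
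$$e_N(x,j)\le B\xi+2B\xi+\Pr[X_B\ge N]\le\zeta/2.$$

*Visits.* Let $\mathcal V(x)$ be the set of nodes that the calls would reach if the membership test for $E$ were omitted. A chain of calls from $x$ to $z$ lowers the round at most $N$ times. Each such step has probability $1\le d\omega$. Every other step has probability at most $m\omega$, independently. Summing over the choices of copies and of the steps that lower the round gives
$$\Pr[z\in\mathcal V(x)]\le T^{10(1+B/\ln T)}\,(2m)^B\,d^N\,\frac{W(z)}{W(x)}.$$
The prefactor is $\exp((2\sigma\ln b+o(1))T)\le e^{\gamma'T}$. □

## 4. Sampled Bounded Search

It remains to find a region about as good as the unknown $R^\star$. Adding nodes one at a time is too slow, since a light region can have very many nodes. SBS instead alternates two operations for a constant number of stages. *Grow* extends the current region by a small fraction of the horizon in all directions. *Prune* returns to a light region and keeps the progress made. The regions are defined on the whole tree, but membership is computed only where it is needed.

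Set
$$\lambda=\frac\varepsilon4,\quad\rho=\frac{\gamma}{3\ln b},\quad D=\lceil\rho B\rceil,\quad\mu=\lambda\rho,\quad K=\Big\lceil\frac1\mu\ln\frac4\varepsilon\Big\rceil,\quad\gamma'=\frac{\gamma}{3(K+1)}.$$
We may assume $Q\le b^T$, since there are fewer than $b^T$ states to expand.

```
R_0 ← empty set;   w_0 as in Theorem 2
for r = 1, ..., K do
  E_r ← Grow(R_{r−1})
  J_r ← ceil(log2(4 T w_{r−1}));   w_r ← 6^B · 2^(J_r)
  R_r ← Prune(E_r, J_r)
estimate L and U on R_K by Theorem 3
```

*Algorithm 2: Sampled Bounded Search*

Throughout this section every plan costs an extra $\lambda/B$. This surcharge makes deeper search count as progress even before it uncovers any real cost. Write $L^+_R$ for $L_R$ with the surcharge, so that $L_R\le L_R^+\le L_R+\lambda$.

### 4.1. Growing

Let $\mathrm{out}(z)$ be the number of nodes outside $R$ on the path from the root to $z$, inclusive. Define $E=\mathrm{Grow}(R)$ to be the set of non-leaf nodes with $\mathrm{out}(z)\le D$. The children of $z$ have total weight at most $dW(z)$, so
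$$W(E)\le2d^D\,(1+W(R)).\tag{5}$$

We measure what light regions inside $E$ can prove by a tagged problem $\psi$. In this problem an agent may stop for free once it has spread its probability thinly enough. Put $\psi(z,j)=0$ if $z\notin E$ or $j\le0$, and treat these pairs as $\bot$.

Otherwise, let $\Delta=\lceil\log_2d\rceil$. An option at $(z,j)$ is a mixture of plans $(c,p)$ together with an integer tag $i(y)\in[j-\Delta,j]$ for each child, subject to
$$p(y)\le2^{i(y)-j}\,\omega(y).\tag{6}$$
Its value is $c+\sum_yp(y)\psi(y,i(y))$, and $\psi(z,j)$ is the least such value.

Taking $i(y)=j$ is always allowed, so $\psi\le L_E^+\le2$. Shifting all tags shows by induction that $\psi(z,j)$ is nondecreasing in $j$. Since $J_r=O(T)$ and $\Delta=O(k)$, Theorem 3 applies.

**Lemma 6** *For any regions $R$ and $R^\star$ and any $J\ge1$, the problem $\psi$ on $\mathrm{Grow}(R)$ satisfies*
$$\psi(\mathsf s,J)\ge(1-\mu)L_R^+(\mathsf s)+\mu L_{R^\star}(\mathsf s)-2^{1-J}\big(W(R)+W(R^\star)\big).$$

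**Proof:** We mix the two lower bounds and fade the second one out across the added levels. Put
$$\mu(z)=\mu\min\Big\{1,\frac{(D+1-\mathrm{out}(z))_+}{D}\Big\},\qquad v(z)=(1-\mu)L_R^+(z)+\mu(z)L_{R^\star}(z).$$
Then $0\le v\le2$, and $v$ vanishes outside $E\cap(R\cup R^\star)$.

We claim that $v(z)\le c+p\cdot v$ for every surcharged plan at every $z\in E$. If $z\in R$, then $\mu(\cdot)=\mu$ at $z$ and its children, so the claim is a convex combination of the inequalities for $L_R^+$ and $L_{R^\star}$. If $z\notin R$, then $L_R^+$ vanishes at $z$ and its children, and $\mu(\cdot)$ drops by at most $\mu/D\le\lambda/B$. Since $L_{R^\star}\le1$ satisfies the inequality without the surcharge, the surcharge covers this drop. The claim extends to mixtures by linearity.

Now follow optimal options for $\psi$ from $(\mathsf s,J)$. By the claim, $v(\mathsf s)$ is at most $\psi(\mathsf s,J)$ plus the expected value of $v$ at the stopping node. Each node $z$ that is reached has a single tag $j$, and by (6) it is reached with probability at most $2^{j-J}W(z)$. A stopping node with $v(z)>0$ has $j\le0$ and lies in $R\cup R^\star$. So the expectation is at most $2\cdot2^{-J}(W(R)+W(R^\star))$. Finally, $\mu(\mathsf s)=\mu$. □

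### 4.2. Pruning

For each $y\in E$, take the estimates of $\psi(y,\cdot)$ from an independent run of Theorem 3 rooted at $y$. Replace them by their running maxima over tags, and call the result $\hat\psi(y,\cdot)$. Since $\psi(y,\cdot)$ is nondecreasing, this does not increase the largest error. Put $\hat\psi=0$ outside $E$ and at nonpositive tags.

$\mathrm{Prune}(E,J)$ assigns tags from the top down, starting with $J$ at the root. It keeps a tagged node if the node lies in $E$ and its tag is positive. The children of a kept node $z$ with tag $j$ are tagged as follows.

For $t\in[0,\omega(y)]$, let $i_y(t)$ be the least integer $i\in[j-\Delta,j]$ with $t\le2^{i-j}\omega(y)$. Let $\phi_y(t)=\hat\psi(y,i_y(t))$. This is a nondecreasing, left-continuous step function, which we regard as a congestion cost. Choose a mixture of plans $(\bar c,\bar p)$ that minimizes
$$c+\sum_y\int_0^{p(y)}\phi_y(t)\,dt,\tag{7}$$
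the traffic equilibrium potential of Beckmann et al. (1956). Give child $y$ the tag
$$j(y)=\min\{j,\ i_y(\bar p(y))+1\}.$$

**Lemma 7** *The kept nodes form a region $R'\subseteq E$ with $W(R')\le6^B2^J$. If all estimates are within $\zeta$, then $L^+_{R'}(\mathsf s)\ge\psi(\mathsf s,J)-2B\zeta$.*

**Proof:** By the minimality of $i_y$,
$$\omega(y)\,2^{j(y)-j}\le2\max\{2^{-\Delta}\omega(y),\,2\bar p(y)\}.$$
Summing gives $\sum_y\omega(y)2^{j(y)}\le6\cdot2^j$. So the kept nodes at depth $t$ have total weight at most $6^t2^J$. Summing over $t<B$ proves the weight bound, whatever the estimates are.

Let $(c,p)$ be any plan at a kept node $z$. The one-sided derivative of (7) at its minimizer, in the direction of $(c,p)$, is nonnegative. Thus
$$0\le c-\bar c+\sum_y\big(p(y)-\bar p(y)\big)s_y,$$
where $s_y$ is the right limit of $\phi_y$ at $\bar p(y)$ if $p(y)>\bar p(y)$, and is $\phi_y(\bar p(y))$ otherwise. In both cases $\phi_y(\bar p(y))\le s_y\le\hat\psi(y,j(y))$. Hence
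$$c+\sum_yp(y)\,\hat\psi(y,j(y))\ \ge\ \bar c+\sum_y\bar p(y)\,\phi_y(\bar p(y))\ \ge\ \psi(z,j)-\zeta.$$
The last step holds because $(\bar c,\bar p)$ with tags $i_y(\bar p(y))$ satisfies (6).

Replacing $\hat\psi$ by $\psi$ on the left loses another $\zeta$. At tagged nodes that are not kept, both $L^+_{R'}$ and $\psi$ vanish. Induction on height gives the result. □

## 5. Performance Guarantees

We now complete the description of SBS and prove Theorem 1.

Stage $K+1$ estimates $L=L_{R_K}$ and $U=U_{R_K}$, without the surcharge. These form a problem with two tags on $E_{K+1}:=R_K$. Transitions that leave the region go to $\bot$. For $U$, their expected $v_u$ is added to the cost, and falling back is one more option.

Each stage has its own independent run of Theorem 3 rooted at each node. A run is carried out only when its result is needed, and the result is then stored. One exact backup from the root's children gives estimates $\hat L$ and $\hat U$. SBS returns
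$$\mathrm{lo}=\hat L-\zeta,\qquad\mathrm{hi}=\hat U+(2B+1)\zeta.$$
At a node of $R_K$, the policy obtains the estimates of $U$ at the children and chooses greedily among the plans and the fallback. Outside $R_K$ it falls back.

**Proof of Theorem 1:** There are $e^{O(T)}$ possible runs. Given the earlier stages, each solves a fixed problem and fails with probability at most $e^{-T^2}$. So with probability at least $1-2^{-T}$, all estimates are within $\zeta$. We assume this for (a)–(c).

*(a)* Each greedy choice loses at most $2\zeta$ relative to $U$. So the policy costs at most $U(\mathsf s)+2B\zeta\le\mathrm{hi}$. Also $\mathrm{lo}\le L(\mathsf s)\le v^\star(\mathsf s)\le U(\mathsf s)$.

*(b)* Take $R^\star$ from Theorem 2. Both $R^\star$ and $R_{r-1}$ have weight at most $w_{r-1}$. Lemmas 6 and 7 give
$$L^+_{R_r}(\mathsf s)\ge(1-\mu)L^+_{R_{r-1}}(\mathsf s)+\mu\theta-3/T.$$
We have $\theta\le1$ and $(1-\mu)^K\le\varepsilon/4$. Iterating, and then removing the surcharge, gives
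$$L(\mathsf s)\ge\theta-\varepsilon/2-3K/T.\tag{8}$$
Since $\mathrm{lo}\ge L(\mathsf s)-2\zeta$, this proves (b) for large $T$.

*(c)* The rival's interval is both correct and of width at most $\alpha$ with probability at least $2/3-1/10>1/2$. So (8) holds with $\theta=v^\star(\mathsf s)-\alpha$.

Follow the optimal policy in the nonpathology condition until it leaves $R_K$. Let $f$ be its expected cost up to that point, and let $g$ be the expected value of $v_u$ there. Then $f\ge L(\mathsf s)$, $f+g\ge U(\mathsf s)$ and $v^\star(\mathsf s)\ge f+\kappa g$. Hence $v^\star(\mathsf s)\ge(1-\kappa)L(\mathsf s)+\kappa U(\mathsf s)$, and
$$U(\mathsf s)-L(\mathsf s)\le\frac{v^\star(\mathsf s)-L(\mathsf s)}\kappa\le\frac{\alpha+\varepsilon/2+o(1)}\kappa.$$
The width of our interval exceeds $U(\mathsf s)-L(\mathsf s)$ by $o(1)$, which proves (c).

*Expansions.* A run in one stage needs to know its region, and this requires runs from the stage before. We must count all these nested runs.

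Write $\mathcal V_r(y)$ for the random subtree of the stage-$r$ run rooted at $y$. For a node $x$, put $Y^x_{K+2}=\{x\}$, and for $r=K+1,\dots,1$ put
$$Y^x_r=Y^x_{r+1}\ \cup\ \bigcup\big\{\mathcal V_r(y):y\text{ is a child of a node of }Y^x_{r+1}\big\}.$$
Let $Y_r$ be the union of the sets $Y^x_r$ over the nodes $x$ that the executing agent visits, including the root. Each $Y_r$ is closed under taking ancestors.

We claim that SBS only needs the plans at nodes of $\bigcup_r(Y_r\cap E_r)$. Suppose membership in $E_r$ is available for the nodes of $Y_r$ and their children. This is true for $r=1$. A stage-$r$ run rooted at a child of a node of $Y_{r+1}$ then reads plans only in $Y_r\cap E_r$. These runs supply all the estimates that Prune needs at nodes of $Y_{r+1}$. They therefore determine membership in $R_r$, and so in $E_{r+1}$, for those nodes and their children. By induction we reach stage $K+1$, whose runs give the interval and the agent's choices.

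Let $G=2Bd\,e^{\gamma'T}$. We next show that
$$\Pr[z\in Y^x_r]\le G^{K+2-r}\,W(z)/W(x).\tag{9}$$
This is clear for $r=K+2$. If $z\in Y^x_r\setminus Y^x_{r+1}$, then one of its at most $B$ proper ancestors $z'$ lies in $Y^x_{r+1}$, and $z\in\mathcal V_r(y)$ for the child $y$ of $z'$ on the way to $z$. These two events are independent, and $W(z')\le dW(y)$. Theorem 3 and a union bound complete the induction.

The set $Y^x_r$ depends only on the coins of stages $r$ and later. The region $E_r$ depends only on earlier stages, so the two are independent. Given all the coins, the agent visits $x$ with probability at most $W(x)$. Therefore
$$\mathbb E\,|Y_r\cap E_r|\le\sum_xW(x)\sum_{z\text{ at or below }x}\Pr[z\in Y^x_r]\,\Pr[z\in E_r]\le B\,G^{K+1}\,\mathbb E\,W(E_r).$$
Here $G^{K+1}=e^{\gamma T/3+o(T)}$. Since $K$ is constant, $w_K\le(8T\cdot6^B)^Kw_0=Qe^{o(T)}$. By (5), $W(E_r)\le Qe^{\gamma T/3+o(T)}$ always. Each node takes at most $b^k$ expansions, so the expected total is at most $Qe^{2\gamma T/3+o(T)}\le Qe^{\gamma T}$. □

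The proof uses the rival only through $R^\star$. Together with Theorem 2, it therefore characterizes the cost of an instance. Let $W^\star(\theta)$ be the least weight of a region with $L_R(\mathsf s)\ge\theta>0$. Every sound planner needs $W^\star(\theta)e^{-o(T)}$ expansions to prove the lower bound $\theta$, and SBS proves $\theta-\varepsilon$ with $W^\star(\theta)e^{o(T)}$.

## 6. Examples and Limits

In all the examples, $v_\ell=0$ and $v_u=1$ at non-goal states, and only the last step has a cost.

### 6.1. Dense Noise

Weight can be exponentially smaller than size. Suppose there are $b$ actions, the state records the actions executed so far, and with a fixed probability the intended action is replaced by a uniform one. Let $h$ be the entropy, in nats, of the executed action given the intended one.

Suppose every last step costs 1. A planner that is never wrong must expand half of the $b^{T-1}$ last states to prove $v^\star(\mathsf s)\ge1/2$. Otherwise the unexpanded ones could cost zero, and the uniformly random policy would cost less than $1/2$.

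Now take the largest region whose nodes at depth $t$ have weight at most $e^{-hkt+\gamma T}$. Under any policy, the labels are independent and identically distributed, with mean $(h-o(1))k/\ln2$. By Hoeffding's inequality, the policy leaves the region before depth $B$ with probability $o(1)$. So this region proves $v^\star(\mathsf s)-o(1)$, and its weight is at most $e^{(\ln b-h+\gamma+o(1))T}$. With nine actions and error probability $0.2$, the base of the exponential falls from 9 to about 3.9.

### 6.2. The Assumptions Are Needed

The factor $1/\kappa$ in Theorem 1(c) cannot be improved as $\kappa\to0$.

**Theorem 8** *For each $\kappa\in(0,1)$ there is a family of $\kappa$-nonpathological instances, on each of which some sound planner attains width $\kappa$ with $T$ expansions. Any sound planner limited to $2^T/20$ expansions has, on some member, width at least $1-\kappa$ with probability at least $0.7$.*

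**Proof:** Take a deterministic binary tree in which one of the $2^{T-1}$ last states costs $\kappa$ and the others cost 1. A planner designed for this instance checks the path to that state and returns $[0,\kappa]$. If the check fails, it returns the initial bounds.

Now consider a planner with the stated limit. When all last states cost 1, its upper endpoint is at least 1 with probability at least $0.9$. In that run, some last state is expanded with probability at most $0.1$. Give that state cost $\kappa$. The upper endpoint is still at least 1 with probability at least $0.8$, and the lower endpoint is at most $\kappa$ with probability at least $0.9$. □

SBS can be applied to a problem with merging paths by treating histories as states, and Theorem 1(a) still holds. No planner, however, can then match every rival.

**Theorem 9** *Allow paths to merge, and let $A=2^n$ be large. There is a family of instances with $b=2$ and $T=7n+1$, on each of which some sound planner always proves $v^\star(\mathsf s)\ge1/2$ with $O(nA)$ expansions. Any sound planner limited to $A^2/20$ expansions has, on some member, a positive lower endpoint with probability less than $1/5$.*

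**Proof:** Begin with a deterministic binary tree with $A$ leaves. Below each leaf, put a tree of $5n$ fair coin tosses. Identify the ends of each coin tree with a common pool of $A^5$ states, using a separate permutation for each tree. Below each pool state, put a deterministic binary tree with $A$ last states, each of cost 1. The family ranges over the permutations and over the names of the states, which come from a large fixed set.

A planner designed for one member expands the top tree and ten random walks below each top leaf. For the ten walks below the first leaf, it also expands the whole bottom trees. It returns $[1/2,1]$ if everything is as expected, and the initial bounds otherwise.

To see that this is sound, take an input with the expected top tree and value below $1/2$. Either at least a quarter of the walks below some top leaf have changed, or at least a quarter of the bottom trees have. In both cases the planner notices with probability at least $1-(3/4)^{10}>0.9$.

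For the lower bound, choose the permutations and names uniformly at random. Compare with the instance in which each top leaf has its own pool. A planner with $q\le A^2/20$ expansions sees the same distribution of answers on both, until two distinct ends of coin trees reveal the same pool state. That has probability at most $(2q)^2/(A^5-2q)=o(1)$.

In the instance with separate pools, choose $(i,j)$ uniformly. Give cost zero to the $j$th last state of every bottom tree below top leaf $i$. The value becomes zero. Each expansion detects this change for at most one pair $(i,j)$, so the change is noticed with probability at most $1/20$. By soundness, the probability of a positive lower endpoint on the original random instance is at most $1/10+1/20+o(1)$. □

## 7. Conclusions

On a stochastic tree, the least weight of a region determines the cost of proving a lower bound, up to a subexponential factor and any fixed loss of accuracy. One planner attains that cost on every instance. With an achievable upper bound, it also returns a policy with a performance guarantee, and on nonpathological instances that guarantee is as good as Theorem 8 allows.

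The result is asymptotic. The branching bound and the accuracy relative to $Z$ are fixed, the horizons required by our constants are far beyond practical ones, and we have counted only expansions. We do not know how far the factor $e^{o(T)}$ can be reduced, or whether the quadratic loss in Theorem 9 is the worst that merging paths can cause.
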